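# An Exchange Proof for Pixel Labeling with Tree Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Felzenszwalb, Pap, Tardos and Zabih showed that a pixel labeling energy can be minimized exactly with the equivalent of $O(\log|\mathcal L|)$ min cuts when all of its terms are non-negative multiples of distances in a tree on the label set $\mathcal L$. We give a short, self-contained proof of this result. It rests on one observation: if an optimal labeling disagrees with the min cut for a tree edge, a group of the most distant offending pixels can move one step toward that edge without raising the energy. This proves the sweep and divide-and-conquer algorithms correct at once, with arbitrary ties between cuts and with zero-weight edges. The proof needs neither Kolen's optimality theorem nor the coarea formula and uncrossing used in later work.

## 1. Labeling Pixels with the Nodes of a Tree

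A pixel labeling problem asks for labels that are close to the observed data and vary little between neighboring pixels. Such problems are NP-hard in general [1]. An important exception arises when both kinds of closeness are measured in a tree, as happens when the labels come from a hierarchical clustering. In this case Felzenszwalb, Pap, Tardos and Zabih [3] gave exact algorithms that remain fast for very large label sets. Our purpose is to give a simpler account of why these algorithms work.

### 1.1. The energy function

Let $T$ be a rooted tree on a set $\mathcal L$ of at least two labels, with edge weights $w_e\ge 0$, and let $d_T$ be its path metric. There are $n$ pixels, an arbitrary neighborhood system $\mathcal N$ on them, and an observation $o_i\in\mathcal L$ at each pixel. Given weights $\lambda_i,\lambda_{ij}\ge 0$, we seek a labeling $x\in\mathcal L^n$ that minimizes

$$E(x)=\sum_{i=1}^n\lambda_i\,d_T(x_i,o_i)+\sum_{(i,j)\in\mathcal N}\lambda_{ij}\,d_T(x_i,x_j).\tag{1}$$

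Deleting an edge $(a,b)$ divides $T$ into two *sides*, $T_a\ni a$ and $T_b\ni b$.

We write $f(n)$ for a bound on the time to find a minimum $s$-$t$ cut in any subgraph of $\mathcal N$ with two terminals $s,t$ attached, and we take $f(n)\ge n+|\mathcal N|$. For sparse $\mathcal N$ this is the cost of one min cut as counted in [3].

### 1.2. Summary of results

We prove the two main results of [3].

* If $T$ has depth $k$ and no label has more than $\Delta$ children, the sweep algorithm minimizes $E$ in $O(|\mathcal L|+k\Delta f(n))$ time (Theorem 4.1).
* For every tree, the divide-and-conquer algorithm minimizes $E$ in $O((|\mathcal L|+f(n))\log|\mathcal L|)$ time (Theorem 4.3).

Both algorithms process the edges of $T$ one at a time, using one min cut per edge. Section 3 shows that such a procedure is correct for *every* order of the edges. The whole argument is Lemma 3.1, and it uses the minimality of the cut in a single inequality. The order affects only the running time, which is the subject of section 4. The algorithms and bounds are those of [3]; our contribution is the proof.

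## 2. Related Work

Polynomial solvability of (1) goes back to work on facility location by Picard and Ratliff [8] and Kolen [7]; see also Tamir [10]. Hochbaum [5] gave a fast algorithm for labels on a path.

### 2.1. Earlier proofs

The proof in [3] starts from Kolen's theorem that a labeling is globally optimal if no swap move between adjacent labels improves it. A consistency lemma then shows that the output of the sweep has this property. The divide-and-conquer algorithm is justified by a further reduction to the sweep.

The closest work, and the simplest complete proof we know of, is that of Gridchyn and Kolmogorov [4]. It is independent of Kolen's theorem and allows convex data terms. It proceeds in five steps:

1. A coarea formula writes the energy as a sum of binary energies, one per tree edge.
2. Submodularity is used to uncross minimizers for adjacent edges.
3. A criterion determines when a family of binary labelings comes from a single labeling.
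4. Such a family of minimizers is built by growing a subtree.
5. The two recursive subproblems are shown to be independent.

Lemma 3.1 replaces all five. Its conclusion corresponds to Theorems 4(b) and 5 of [4], but its proof considers only the one cut that the algorithm has just computed. It never constructs or compares min cuts for other edges, and it never changes the energy function. A remark in section 3.1 shows that the same argument handles the convex data terms of [4].

### 2.2. Exchange arguments

Modifying an optimal solution so that it conforms to a min cut is an old technique. It appears in the isolation lemma of Dahlhaus et al. [2], in Hochbaum's threshold theorem for paths [5], and in the pushing lemma of Reidl and Wahlström [9]. Moving a group of pixels across one tree edge is Kolen's basic move. We combine these ideas by choosing a group for which the change in energy can be read directly from the cut. Our account of [7] follows [3]. We cite [2, 5, 8, 10] from memory or secondary sources, and we claim no priority for the technique itself.

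## 3. The Splitting Algorithm

As in the 0-extension problem [6], we treat observations as nodes whose labels cannot change. Let $G$ be the graph $\mathcal N$ together with a *fixed node* for each pixel $i$, joined to $i$ with weight $\lambda_i$. Every labeling gives this node the label $o_i$. We call the edges of $G$ *links*, to distinguish them from the edges of $T$. Then

$$E(x)=\sum_{\text{links }(u,v)}\lambda_{uv}\,d_T(x_u,x_v).$$

For disjoint node sets $X,Y$, let $\lambda(X,Y)$ be the total weight of the links between them.

The algorithm maintains a forest $F$ and a labeling $y$. Initially $F=T$ and every pixel has the root label. While $F$ has an edge, we choose any edge $(a,b)$ of $F$ and perform the following *step*.

1. Let $C$ be the component of $F$ containing $(a,b)$. Call a pixel $i$ *active* if $y_i\in C$. All other nodes of $G$, including the fixed nodes, are *inactive*.
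2. Put each inactive node $v$ in $A$ if $y_v\in T_a$, and in $B$ if $y_v\in T_b$. Distribute the active pixels between $A$ and $B$ so as to minimize $\lambda(A,B)$, breaking ties arbitrarily.
3. Give the active pixels in $A$ the label $a$, and those in $B$ the label $b$. Delete $(a,b)$ from $F$.

When no edges remain, we output $y$. Item 2 is a min cut problem: merge the inactive nodes of $A$ into $s$ and those of $B$ into $t$.

### 3.1. Proof of correctness

We say that a labeling $x$ *agrees* with the state $(F,y)$ if, for every pixel $i$, the labels $x_i$ and $y_i$ lie in the same component of $F$.

**Lemma 3.1** *If some optimal labeling agrees with the state before a step, then some optimal labeling agrees with the state after it.*

PROOF: Let $y'$ be the labeling produced by the step. Among the optimal labelings that agree with the old state, choose $x$ to minimize the total number of edges on the paths from $x_i$ to $y'_i$.

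Call a node $v$ *misplaced* if $v\in A$ and $x_v\in T_b$, or if $v\in B$ and $x_v\in T_a$. Only active pixels can be misplaced, because fixed nodes never change labels and every component other than $C$ lies on one side of $(a,b)$. If no node is misplaced, then $x$ agrees with the new state, since $C$ splits into $C\cap T_a$ and $C\cap T_b$.

Otherwise we may assume by symmetry that $A$ contains a misplaced node. View $T$ as rooted at $a$. Let $c$ be a deepest label of $T_b$ that $x$ uses on $A$, and let $p$ be the parent of $c$. The set

$$S=\{v\in A : x_v=c\}$$

consists of misplaced nodes, and hence of active pixels. Obtain $x'$ from $x$ by giving all of $S$ the label $p$. Since $C$ is connected and contains $a$ and $c$, it contains $p$. So $x'$ also agrees with the old state.

Only links with exactly one end in $S$ change length. By the choice of $c$, no node of $A\setminus S$ has a label in the subtree rooted at $c$, so each link from $S$ to $A\setminus S$ becomes shorter by $w_{pc}$. By the triangle inequality, each link from $S$ to $B$ becomes longer by at most $w_{pc}$. Therefore

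$$
\begin{aligned}
E(x')-E(x)&\le w_{pc}\,\big[\lambda(S,B)-\lambda(S,A\setminus S)\big]\\
&= w_{pc}\,\big[\lambda(A,B)-\lambda(A\setminus S,\,B\cup S)\big]\;\le\;0,
\end{aligned}\tag{2}
$$

where the last inequality holds because $(A\setminus S,B\cup S)$ was one of the partitions allowed in item 2.

Thus $x'$ is optimal. But each pixel $i\in S$ is now one edge closer to $y'_i=a$, which contradicts the choice of $x$. ■

**Theorem 3.2** *For every order of the edges and every choice of min cuts, the splitting algorithm outputs a global minimum of $E$.*

PROOF: Every labeling agrees with the initial state. By Lemma 3.1, some optimal labeling agrees with the final state. The components are then single labels, so that labeling is $y$. ■

**Remark.** The same proof gives correctness in the setting of [4], which we do not need below. There the edge weights are positive, and each data term is a function $g_i$ whose slopes are non-decreasing along every path of $T$. Omit the fixed nodes, put $\sigma_i=(g_i(b)-g_i(a))/w_{ab}$, and in item 2 minimize $\lambda(A,B)+\sum_{\text{active } i\in B}\sigma_i$. Convexity along the path from $a$ to $c$ gives $g_i(p)-g_i(c)\le -w_{pc}\sigma_i$. Both brackets in (2) therefore gain the term $-\sum_{i\in S}\sigma_i$, and the second is still the difference between the minimum and another value of the objective.

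### 3.2. Running time

An order of the edges determines a binary *recursion tree*. Its nodes are the steps, and the children of a step are the first steps taken in the two components it creates. As observed in [4], a whole level of this tree costs only one min cut.

**Lemma 3.3** *Given a recursion tree with $h$ levels, the splitting algorithm can be carried out with $h$ min cuts, in $O(|\mathcal L|+h f(n))$ time in total.*

PROOF: As in [3], we first number the labels in depth-first order, in $O(|\mathcal L|)$ time. Every rooted subtree is then an interval, so we can tell in constant time on which side of an edge a label lies.

A step depends on its inactive pixels only through their sides of $(a,b)$, and steps in other components do not change these sides. We may therefore perform all steps of one level simultaneously. Each pixel keeps a pointer to the next step in its component.

The steps of a level have disjoint active sets. We join their networks at $s$ and $t$, dropping the links between $s$ and $t$, which contribute a constant. The result is a subgraph of $\mathcal N$ with two terminals attached. One scan of the links at each pixel builds it in $O(n+|\mathcal N|)$ time. The value of a cut in this network is the sum of its values in the separate networks, so one min cut solves them all. Each level thus takes $O(f(n))$ time. ■

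If the cost of a min cut is superadditive in the size of the network, as assumed in [3], solving the networks separately gives the same time bound.

## 4. Two Orders of the Edges

It remains to recover the two algorithms of [3] and to count their levels.

Suppose the active pixels are restricted to the labels $a,b$ while the other nodes keep their labels. A link at an active pixel then has a constant length, plus $w_{ab}$ if it crosses the cut. So the energy is $w_{ab}\lambda(A,B)$ plus a constant. For $w_{ab}>0$, a step is therefore exactly an optimal swap move on the active pixels.

For $w_{ab}=0$ every swap has the same energy, and it matters that we still minimize $\lambda(A,B)$. Otherwise a lone pixel could be left on the side of $(a,b)$ opposite to a distant observation. We accordingly read the algorithms of [3] with the common factor $w_{ab}$ removed from their capacities. Edges of infinitesimal length serve the same purpose in [4].

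### 4.1. The sweep order

The sweep processes each edge $(a,b)$, where $a$ is the parent of $b$, at some time after the edge above $a$. At that time $C$ consists of $a$ and the complete subtrees of its remaining children, and $a$ is the only label of $C$ that can be in use. So the active pixels are those labeled $a$, and the step is the $(a,b)$-swap of [3].

**Theorem 4.1** *If $T$ has depth $k$ and no label has more than $\Delta$ children, the sweep minimizes $E$ in $O(|\mathcal L|+k\Delta f(n))$ time.*

PROOF: Correctness is Theorem 3.2. In the recursion tree, the children of $(a,b)$ are the next edge down from $a$ and the first edge down from $b$, when these exist. This tree can be built in $O(|\mathcal L|)$ time. A root-to-leaf path in it uses edges down from at most $k$ labels, and at most $\Delta$ edges from each. Lemma 3.3 applies with $h\le k\Delta$. ■

### 4.2. The divide-and-conquer order

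Following [3], we first make $T$ binary. Replace each label having $r>2$ children by a path of $r$ copies joined by zero-weight edges. Attach the top copy to the parent, if there is one, and attach one child to each copy. Place each observation at any copy of its label.

The new tree has fewer than $2|\mathcal L|$ labels, and distances between copies equal distances between the originals. So an optimal labeling for the new tree gives one for $T$ when each copy is replaced by its original.

We split every component at an edge given by the following standard fact [11].

**Lemma 4.2** *In a rooted binary tree with $m\ge 2$ nodes, we can find in $O(m)$ time an edge whose two sides each have at most $3m/4$ nodes.*

PROOF: Compute all subtree sizes, and let $b$ be a deepest node whose subtree has at least $m/4$ nodes. If $b$ is a leaf, its subtree has $1\le m/2$ nodes. Otherwise each of its one or two child subtrees has fewer than $m/4$ nodes. In particular $1<m/4$, so the subtree of $b$ has fewer than $3m/4$ nodes. In both cases $b$ is not the root, and the edge above $b$ has the required property. ■

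This is the divide-and-conquer algorithm of [3]. That paper passes to a subproblem on $T_a$ by replacing neighbors labeled in $T_b$ with a node fixed at $a$. The cut problems are the same as ours, since $a$ and $T_b$ lie on the same side of every edge of $T_a$.

**Theorem 4.3** *For every tree $T$ with non-negative edge weights, the divide-and-conquer algorithm minimizes $E$ with $O(\log|\mathcal L|)$ min cuts, in $O((|\mathcal L|+f(n))\log|\mathcal L|)$ time in total.*

PROOF: Correctness is Theorem 3.2, applied to the binary tree. A component at level $j$, counting from $0$, has at most $2|\mathcal L|(3/4)^j$ labels, so there are $O(\log|\mathcal L|)$ levels. The components at one level are disjoint, so Lemma 4.2 finds all of their edges in $O(|\mathcal L|)$ time. Lemma 3.3 now gives the bound. ■

## 5. Conclusions

Both algorithms of [3] are correct for the same reason. A min cut cannot be improved by moving a set $S$ to its other side. If $S$ consists of the misplaced pixels on one side that share a most distant label, the same inequality shows that moving $S$ one edge closer does not raise the energy. Since this holds for every order of the edges, the order can be chosen purely for speed.
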